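# Differentially Private Resource Allocation over Many Rounds: The Optimal Waste

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An allocator with $k$ identical resources leaks whether a victim is active, because the victim's request can displace one of the attacker's. Chen et al. (ACSAC 2023) gave four $\epsilon$-differentially private (DP) allocators for one round, and asked for a direct Rényi analysis that would compose better.

We determine how many resources must be wasted when one privacy budget covers $T$ rounds against an adaptive attacker. For fixed $\nu>1$ and $\tau>0$, and for $T=o(k/\ln k)$, the least worst-case expected waste per round under $(\nu,\tau)$-Rényi DP is
$$\frac{\ln\ln k}{\ln\frac{\nu}{\nu-1}}+\kappa\sqrt{\frac{\nu T}{\tau}}+o(\sqrt T)+O(1),$$
where $\kappa=0.973\ldots$ is determined by the first zero of the Airy function. A dummy-request mechanism attains this value. The lower bound holds even for allocators that use memory, identities and future requests. Under truncated concentrated DP the formula extends to $T=o(k^2)$. Under $\rho$-zero-concentrated DP, with $\rho$ fixed and $T=o(\ln^2k)$, the optimum is $(1+o(1))\ln k/(2\rho)$. Under pure $\epsilon$-DP, we sustain utilization $1-e^{-\epsilon}-o(1)$ for $o(k)$ rounds of $k$ requests each. Every memoryless allocator falls to $O(\sqrt{\epsilon/T})$ in the worst case.

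**CCS CONCEPTS:** Security and privacy → Privacy-preserving protocols.

**KEYWORDS:** Differential Privacy; Resource Allocation; Rényi Divergence; Lower Bounds

## 1 INTRODUCTION

In resource allocation (RA), a refused request carries information. An attacker who asks for all $k$ resources and receives $k-1$ learns that someone else is present. Angel et al. [2] studied this side channel in metadata-private messengers. Such systems allocate round after round, so a defense has to cover a long interaction.

**Existing Resource Allocators.** The AKR allocator [2] adds dummy requests with a biased Laplace distribution and satisfies $(\epsilon,\delta)$-DP. Chen et al. [7] observed that the attacker sees only the outcomes of its own requests. From this view they derived pure DP bounds for constant, uniform, one-sided geometric (GEO) and double geometric noise. Their analysis covers one round and does not bound what other allocators could achieve. For many rounds they suggest converting to Rényi DP (RDP) and composing, and they leave a direct RDP analysis open. The conversion is costly: any allocator certified this way has worst-case utilization $O(T^{-1/4})$, however large $k$ is (Section 5.2).

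**Our Solution.** We keep the attacker's view and design the noise for all $T$ rounds together. Our main mechanism, AIRY, has two parts.

- The bulk of the noise follows the non-negative law with least mean for its Fisher information. It costs order $\sqrt T$ resources.
- Noise values near zero, where a victim is most visible, are suppressed at a doubly exponential rate. This costs order $\ln\ln k$ resources.

The second part is finite only because the attacker's view is partial: in one round, a view is at most $k+1$ times likelier without the victim than with it.

**Evaluation.** We compare our Rényi and concentrated mechanisms with all private allocators. For RDP, both costs are necessary, with the same constants, and they add.

**Contributions.** Privacy parameters are held fixed below.

- We find the optimal waste under RDP for $T=o(k/\ln k)$, and under truncated concentrated DP for $T=o(k^2)$, up to $o(\sqrt T)+O(1)$ (Theorems 1 and 4). For one round this is the optimum up to an additive constant.
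- Under zero-concentrated DP the optimal waste is $\Theta(\ln k+\sqrt T)$ for $T=o(k^2)$. We obtain its leading constant for $T=o(\ln^2 k)$ (Theorems 2 and 5).
- Under pure DP, the notion used in [7], we cover $T$ rounds with waste at most $ke^{-\epsilon}+T/\ln(1+e^\epsilon)$ (Theorem 3). We do not claim that this bound is optimal.

## 2 BACKGROUND

### 2.1 Problem Definition

**RA Parties and Procedure.** In round $t=1,\dots,T$, a finite set $S_t$ of clients requests one resource each. The allocator serves a set $A_t\subseteq S_t$ with $|A_t|\le k$. It may be randomized, keep state and read identities. We assume $k\ge3$.

**Adversary Model.** An *attack* names a victim $v$ and controls all other clients. In round $t$ it observes $y_t=A_t\setminus\{v\}$. From $y_1,\dots,y_{t-1}$ it chooses its own requesters $R_t$ and a bit $b_t$. If the victim is *present*, it requests in the rounds with $b_t=1$. If it is *absent*, it never requests.

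Let $P$ and $Q$ be the laws of $y=(y_1,\dots,y_T)$ when the victim is present and absent, respectively. For $T=1$ this is the model of [7], with any number of attacker requests. By convexity it suffices to consider deterministic attacks.

**Utility.** The *waste* of an allocator is
$$W=\sup_{S_1,\dots,S_T}\frac1T\sum_{t=1}^T\mathbb E\big[\min(k,|S_t|)-|A_t|\big],$$
where the supremum is over fixed request sequences. When every round has at least $k$ requests, the utilization in the sense of [7] is at least $1-W/k$.

### 2.2 A Primer on Rényi Differential Privacy

For $\alpha>1$ let $I_\alpha(P\|Q)=\int P^\alpha Q^{1-\alpha}$ and $D_\alpha=\ln I_\alpha/(\alpha-1)$.

**Definition 1.** Let $D^*_\alpha=\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}$. An allocator is

- *$\epsilon$-DP* if $e^{-\epsilon}Q\le P\le e^\epsilon Q$;
- *$(\nu,\tau)$-RDP* [17] if $D^*_\nu\le\tau$;
- *$(\rho,\nu)$-tCDP* (truncated concentrated DP [3]) if $D^*_\alpha\le\rho\alpha$ for all $\alpha\in(1,\nu]$;
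- *$\rho$-zCDP* (zero-concentrated DP [4]) if $D^*_\alpha\le\rho\alpha$ for all $\alpha>1$.

In each case the condition must hold for every attack.

Thus $(\rho,\nu)$-tCDP implies $(\nu,\rho\nu)$-RDP. We use the following standard facts [17, 19].

- **(F1)** $D_\alpha$ is nondecreasing in $\alpha$ and is at least the KL divergence.
- **(F2)** $I_\alpha$ is jointly convex and does not increase under post-processing, also for unnormalized measures. By Minkowski's inequality, $I_\alpha^{1/\alpha}$ is subadditive in its first argument.
- **(F3)** If step $i$ of a sequential experiment has $I_\alpha\le c_i$ for every history, then the whole experiment has $I_\alpha\le\prod_i c_i$.
- **(F4)** For every event $E$, $Q(E)\le\big(e^{D_\alpha(Q\|P)}P(E)\big)^{(\alpha-1)/\alpha}$.

Let $-a=-2.3381\ldots$ be the first zero of the Airy function $\mathrm{Ai}$, which solves $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. Throughout,
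$$r=\frac{\nu}{\nu-1},\qquad \Lambda=\frac{\ln\ln k}{\ln r},\qquad \kappa=\sqrt2\,(a/3)^{3/2}=0.973\ldots$$

## 3 MODELING RESOURCE ALLOCATION

### 3.1 Privacy Amplification from Allocation

Suppose the allocator adds $d\ge0$ dummies to a set $R$ of requests and serves $\min(k,|R|+d)$ of them uniformly at random. Let $K_{R,d}$ be the law of the served part of $R$.

**Lemma 1.** *The round wastes at most $d$ resources. If a victim also requests, the served part of $R$ has law $K_{R,d+1}$. Moreover, $K_{R,d}\le(k+1)K_{R,d+1}$.*

*Proof.* At most $d$ served requests are dummies, and the victim is treated exactly like another dummy. If $|R|+d<k$, the two laws coincide. Otherwise the extra request is refused with probability $1-k/(|R|+d+1)\ge1/(k+1)$. Conditioned on that refusal, the law is $K_{R,d}$. □

### 3.2 Design Space

We make two design choices.

- **DS1: Joint noise.** The dummy counts $d_1,\dots,d_T\ge0$ are independent of the requests, but may be correlated with each other.
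- **DS2: Admission.** Each client is independently excluded for all $T$ rounds with a probability $q\ge0$. Requests of excluded clients are ignored.

A round then wastes at most $qk+\mathbb E d_t$ in expectation. To see this, apply Lemma 1 and count the excluded clients among a fixed set of $\min(k,|S_t|)$ requesters.

### 3.3 Privacy Modeling

By (F2) we may condition on which attacker clients are admitted, and delete the others from $R_t$. Let $\tilde P$ be the law of the view when the victim is present and admitted. Lemma 1 gives
$$Q(y)=\mathbb E\prod_tK_{R_t,d_t}(y_t),\qquad \tilde P(y)=\mathbb E\prod_tK_{R_t,d_t+b_t}(y_t),\qquad P=qQ+(1-q)\tilde P,\tag{1}$$
and
$$Q\le(k+1)^T\tilde P.\tag{2}$$

The next lemma controls small shifts of the noise.

**Lemma 2.** *If probability densities satisfy $p\le e^\gamma p'$, then*
$$D_\alpha(p\|p')\le2\alpha e^{\alpha\gamma}\int(\sqrt p-\sqrt{p'})^2 .$$
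*If $p=\psi^2$ with $\psi\ge0$ absolutely continuous on $\mathbb R$, and $p'$ is its translate by $h$, then the integral is at most $h^2\int(d\psi/dx)^2$. The latter bound needs no assumption on $p/p'$.*

*Proof.* Let $\Phi(u)=u^{2\alpha}-1-\alpha(u^2-1)$, so that $\Phi(1)=\Phi'(1)=0$. For $0<u\le e^{\gamma/2}$,
$$\Phi''(u)\le2\alpha\big[(2\alpha-1)e^{(\alpha-1)\gamma}-1\big]\le2\alpha(\alpha-1)(2+\gamma)e^{(\alpha-1)\gamma}\le4\alpha(\alpha-1)e^{\alpha\gamma}.$$
Hence $I_\alpha-1=\int p'\,\Phi(\sqrt{p/p'})\le2\alpha(\alpha-1)e^{\alpha\gamma}\int(\sqrt p-\sqrt{p'})^2$. Now use $\ln I_\alpha\le I_\alpha-1$. The second claim is Cauchy–Schwarz applied to $\psi(x+h)-\psi(x)$. □

## 4 NOISY MECHANISMS

Table 1 summarizes our three mechanisms. Each guarantee covers all $T$ rounds.

| | Privacy | Admission | Upper bound on waste |
|---|---|---|---|
| AIRY | $(\rho,\nu)$-tCDP | none | $\Lambda+\kappa\sqrt{T/\rho}+O(T^{1/4}\ln 2T)$ |
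| GAM | $\rho$-zCDP | $q=1/k$ | $(1+\eta)\frac{\ln k}{2\rho}+O(\sqrt T)$, for fixed $\eta>0$ and large $k$ |
| AGEO | $\epsilon$-DP | $q=e^{-\epsilon}$ | $ke^{-\epsilon}+T/\ln(1+e^\epsilon)$ |

**Table 1: Our mechanisms. Implied constants depend only on $\rho,\nu,\eta$.**

### 4.1 Airy Mechanism (AIRY)

Let $\psi(x)$ be proportional to $\mathrm{Ai}(x-a)$ for $x\ge0$ and zero for $x<0$, normalized so that $\int\psi^2=1$. Set
$$s=T^{1/4}\max\{2,\tfrac1{\nu-1},\tfrac{21}\rho\},\qquad \rho'=\frac{\rho}{1+1/s}-\frac7s,\qquad \sigma^2=\frac{e^{\nu/(2s)}aT}{6\rho'},$$
$$M=r\nu\big(T\ln(k+1)+2\ln s\big),\qquad \beta=\log_r(Ms^2)+2s\ln\big((T+1)s^2\big).$$
Note that $\rho'\ge\rho/3$. The mechanism runs as follows.

1. Draw $B,L_1,\dots,L_T$ from the Laplace law of scale $s$, and $G_1,\dots,G_T$ from the density $\psi^2$, all independently. Put $z_t=\beta+B+\sigma G_t+L_t$.
2. If $\min_t z_t<0$, restart. Otherwise keep $z$ with probability $\omega(z)=\exp(-Mr^{-\min_t z_t})$, and restart if it is not kept.
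3. In round $t$, add $d_t=\lfloor z_t\rfloor$ dummies.

The shared offset $B$ lets us replace the shifts $b_t\in\{0,1\}$ by $\pm\frac12$, following Lebeda [16]. The terms $L_t$ smooth the density. The weight $\omega$ suppresses small noise values as fast as order $\nu$ permits.

**Theorem 1.** *Fix $\rho>0$ and $\nu>1$. For all $k\ge3$ and $T\ge1$, AIRY is $(\rho,\nu)$-tCDP. In every round its expected waste is at most*
$$\Lambda+\kappa\sqrt{T/\rho}+O(T^{1/4}\ln2T).$$

The proof is in Appendix A.1.

### 4.2 Gaussian–Gamma Mechanism (GAM)

zCDP constrains arbitrarily large orders, for which the factor $(k+1)^T$ in (2) is expensive. Admission with $q=1/k$ replaces it by $k$.

GAM has parameters $\rho_1,\rho_2>0$. It draws $B$ from the Gaussian with mean $\beta=2+\ln k/(2\rho_1)$ and variance $1/(2\rho_1)$, conditioned on $B\ge0$. It adds $d_t=\lfloor B+\sigma G_t\rfloor$ dummies, where $\sigma^2=2T/\rho_2$ and the $G_t$ are independent with density $x^2e^{-x}/2$ on $x\ge0$.

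**Theorem 2.** *Fix $\rho,\eta>0$. There are $\rho_1,\rho_2$ such that, for all sufficiently large $k$ and all $T$, GAM is $\rho$-zCDP and $W\le(1+\eta)\ln k/(2\rho)+O(\sqrt T)$.*

The proof is in Appendix A.2.

### 4.3 Geometric Mechanism with Admission (AGEO)

AGEO excludes clients with probability $q=e^{-\epsilon}$. Its dummy counts are independent, with $\Pr[d_t=i]\propto e^{-i\epsilon'/T}$ for $i\ge0$, where $\epsilon'=\ln(1+e^\epsilon)$.

**Theorem 3.** *For all $k$, $T$ and $\epsilon>0$, AGEO is $\epsilon$-DP and $W\le ke^{-\epsilon}+T/\ln(1+e^\epsilon)$.*

*Proof.* The law of $d_t+1$ is at most $e^{\epsilon'/T}$ times the law of $d_t$. So (1) gives $\tilde P\le(1+e^\epsilon)Q$, and
$$e^{-\epsilon}Q\le P\le\big[e^{-\epsilon}+(1-e^{-\epsilon})(1+e^\epsilon)\big]Q=e^\epsilon Q.$$
Finally, $\mathbb Ed_t=1/(e^{\epsilon'/T}-1)\le T/\epsilon'$. □

## 5 EVALUATION

Our evaluation is analytical. The lower bounds use only nonadaptive attacks, so they also hold for allocators that see the whole request sequence in advance.

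### 5.1 Comparison with All Allocators

**Theorem 4.** *Fix $\rho,\eta>0$ and $\nu>1$. There is a constant $C$ such that*
$$W\ge\Lambda+(1-\eta)\kappa\sqrt{T/\rho}-C$$
*in each of the following cases:*

*(a) the allocator is $(\rho,\nu)$-tCDP and $T\le k^2/C$;*

*(b) the allocator is $(\nu,\rho\nu)$-RDP and $T\le k/(C\ln k)$.*

**Theorem 5.** *Fix $\rho,\eta>0$. For all sufficiently large $k$ and all $T$, every $\rho$-zCDP allocator has $W\ge(1-\eta)\ln k/(2\rho)$.*

Both proofs are in Appendix B. Theorems 1 and 4, with $\rho=\tau/\nu$, give the formula in the abstract. Theorems 2 and 5 give the zCDP constant for $T=o(\ln^2k)$. Since $\rho$-zCDP implies $(\rho,2)$-tCDP, adding Theorem 4(a) gives the order $\Theta(\ln k+\sqrt T)$ for $T=o(k^2)$.

### 5.2 Comparison with Composition

**Proposition 6.** *A one-round $\epsilon_0$-DP allocator has utilization at most $e\sqrt{\epsilon_0}$ on some set of $k$ requests.*

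*Proof.* Assume $\epsilon_0\le1$ and put $N=\lceil k/\sqrt{\epsilon_0}\rceil$. Rename $N$ clients by a secret uniformly random permutation, which preserves privacy. Let $Y$ count the served clients among the first $k$.

If all $N$ clients request, then $Y$ is hypergeometric given the total number served. Comparison with sampling with replacement [12] gives $\mathbb Ee^Y\le e^{(e-1)k^2/N}$. Removing the last $N-k$ clients increases this expectation by a factor of at most $e^{\epsilon_0(N-k)}$. By Jensen's inequality, when only the first $k$ request,
$$\mathbb EY\le\epsilon_0(N-k)+(e-1)k^2/N\le ek\sqrt{\epsilon_0}.\qquad\square$$

Call an allocator *memoryless* if it runs the same one-round mechanism independently in each round. If it is $\epsilon$-DP over $T$ rounds, then it is $\epsilon/T$-DP in one round, because an attack and its outcome can be repeated $T$ times. Its worst-case utilization is therefore at most $e\sqrt{\epsilon/T}$. This covers all four mechanisms of [7].

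AGEO instead keeps utilization $1-e^{-\epsilon}-o(1)$ for $T=o(k)$. At $\epsilon=0.65,\ 1.7,\ 2.3$ the limit is $0.48,\ 0.82,\ 0.90$. These are about the values that [7] reports for a *single* round of GEO with $k=10$.

For a fixed Rényi budget, converting per-round pure guarantees requires $\epsilon_0=O(T^{-1/2})$, even with the conversion of $\epsilon_0$-DP to $\frac12\epsilon_0^2$-zCDP [4]. Proposition 6 then limits utilization to $O(T^{-1/4})$. With at least $k$ requests per round, AIRY has utilization $1-o(1)$ whenever $T=o(k^2)$.

## 6 DISCUSSION

**Choice of Privacy Notion.** RDP and zCDP are relaxations of pure DP. Theorem 3 is the comparison with [7] under an unchanged notion. Theorems 1 and 4 address their Rényi question through a new dummy-request mechanism and a bound on all mechanisms. We do not compute the RDP curves of their four distributions.

**Limitations.** Our lower-order terms are not optimized, and we make no numerical claim for small capacities such as $k=10$. All three mechanisms need to know $T$. GAM and AGEO refuse an excluded client for the whole period, and their utility bounds assume that requests do not react to exclusion. AIRY has neither drawback. The leading zCDP constant for $T=\Omega(\ln^2k)$ remains open, as does the single-order RDP constant beyond the range of Theorem 4(b).

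## 7 RELATED WORK

**Joint DP and Allocation.** Privacy from the view of all other clients is joint DP [15]. Private packing algorithms [13, 14] work under approximate joint DP and have a square-root dependence on the number of constraints, up to logarithmic factors. Yang et al. [20] study online allocation of a shared budget, with feasibility holding with high probability. Here the capacity must hold with probability one, which produces the $\ln\ln k$ and $\ln k$ terms.

**Biased and Bounded Noise.** Case et al. [6] design non-negative padding under $(\epsilon,\delta)$-DP. For fixed $(\epsilon,\delta)$, AKR with advanced composition uses order $\sqrt T\ln T$ dummies. The bounded noise of Dagan and Kur [8], once shifted, reduces this to $O(\sqrt T)$ under the same notion.

**Noise Design.** Symmetric Airy noise minimizes Fisher information under an absolute-moment constraint [10], and was brought to DP by Alghamdi et al. [1]. We use its half-line counterpart, the classical ground state of a linear potential with a hard wall. The shared offset is due to Lebeda [16]. Doubly exponential tails, and $\log\log$ error for histograms, appear in the work introducing tCDP [3]. Dropping an input at random to repair one direction of a privacy inequality is used in [11].

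**Lower Bounds.** Appendix B uses the fingerprinting method [5], the score identity of [9], and iterated probability-preservation inequalities [4, 17]. We adapt these tools to a hard capacity, and choose the test statistic so that it matches the upper bound exactly.

## 8 CONCLUSION

In the ranges stated above, the optimal waste under Rényi privacy is the sum of two explicit terms. One comes from the hard capacity and grows as $\ln\ln k$. The other comes from repetition and grows as $\sqrt T$. A mechanism that only adds dummy requests attains both.

## A PROOFS FOR THE NOISY MECHANISMS

### A.1 Airy Mechanism

**Moments.** On $x>0$ we have $\psi''=(x-a)\psi$, and $\psi(0)=0$. Let $m=\int x\psi^2$. Multiply the equation by $\psi$, and separately by $x\psi'$, and integrate by parts. This gives $\int\psi'^2=a-m$ and $\int\psi'^2=2m-a$. Hence
$$\int x\psi^2=2a/3,\qquad\int\psi'^2=a/3.$$

**Acceptance and Waste.** Let $f$ be the density of $z$ in Step 1. The accepted vector has density
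$$g(z)=f(z)\,\omega(z)\,\mathbb 1[\min z\ge0]/Z,$$
where $Z$ is the acceptance probability.

With probability at least $1-1/(2s^2)$, all $T+1$ Laplace variables exceed $-s\ln((T+1)s^2)$. In that case $\min z\ge\log_r(Ms^2)$ and $\omega(z)\ge e^{-1/s^2}$. Therefore
$$Z\ge1-2/s^2\ge1/2,\qquad\ln(1/Z)\le4/s^2.$$
It follows that
$$\mathbb Ed_t\le\beta+\mathbb E_f(z_t-\beta)_+/Z\le\beta+(2a\sigma/3+s)/Z.$$
Here $\beta\le\Lambda+O(T^{1/4}\ln2T)$ and $2a\sigma/3=\kappa\sqrt{T/\rho}\,(1+O(1/s))$. This proves the waste bound.

**Privacy before Reweighting.** Fix an attack and $\alpha\in(1,\nu]$. For a function $h\ge0$ on $\mathbb R^T$, define measures on pairs $(z,y)$ by
$$Q_h=h(z)\,\Pi(z,y),\qquad P_h=h(z-b(y))\,\Pi(z,y),\qquad\Pi(z,y)=\prod_tK_{R_t,\lfloor z_t\rfloor_+}(y_t).$$
By (1) with $q=0$, the $y$-marginals of $Q_g$ and $P_g$ are $Q$ and $P$.

To compare $P_f$ with $Q_f$, also reveal a variable $x$, equal to $B+\frac12$ under $P_f$ and to $B$ under $Q_f$. Its two densities are within a factor $e^{1/(2s)}$ of each other. Given $x$ and the past, the two laws of $z_t$ are translates of $\sigma G_t+L_t$ that differ by $b_t-\frac12=\pm\frac12$.

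The Laplace term keeps their densities within a factor $e^{1/(2s)}$. Adding independent noise does not increase Hellinger distance, so the integral in Lemma 2 is at most $a/(12\sigma^2)$. Each round thus has $D_\alpha\le\alpha\rho'/T$ in both directions. The kernel producing $y_t$ is the same in both experiments. By (F3) and (F2),
$$I_\alpha(P_f\|Q_f),\ I_\alpha(Q_f\|P_f)\ \le\ J:=\exp\big((\alpha-1)(\tfrac1{2s}+\alpha\rho')\big).$$

**Effect of the Weight.** If $\|z-z'\|_\infty\le1$, then $r\le\alpha/(\alpha-1)$ gives $(\alpha-1)r^{-\min z'}\le\alpha r^{-\min z}$. That is,
$$\omega(z)^\alpha\omega(z')^{1-\alpha}\le1.\tag{3}$$
Since $z-b\ge0$ implies $z\ge0$, we obtain $I_\alpha(P\|Q)\le I_\alpha(P_g\|Q_g)\le J/Z$.

For the other direction, write $Q=Q_1+Q_2$, where $Q_1$ is the part arising from $\min z\ge1$. On that event $z-b\ge0$, so (3) gives $I_\alpha(Q_1\|P)\le J/Z$.

The mass of $Q_2$ is at most $e^{-M/r}/Z\le2e^{-M/r}$. By (2), $Q_2\le(k+1)^TP$. Hence
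$$I_\alpha(Q_2\|P)^{1/\alpha}\le2(k+1)^Te^{-M/(r\nu)}=2/s^2.$$
By (F2) and $J/Z\ge1$, we get $I_\alpha(Q\|P)\le(J/Z)(1+2/s^2)^\alpha$. Thus
$$D^*_\alpha\le\alpha\rho'+\frac1{2s}+\frac{6\alpha}{s^2(\alpha-1)}.$$

For $1+1/s\le\alpha\le\nu$ this is at most $\alpha(\rho'+7/s)\le\alpha\rho$. For smaller $\alpha$, (F1) gives $D^*_\alpha\le(1+1/s)(\rho'+7/s)=\rho$. This proves Theorem 1. □

### A.2 Gaussian–Gamma Mechanism

Choose $\rho_1\in(\rho/(1+\eta),\rho)$. Then choose $\rho_2,\xi>0$ with $(1+\xi)(\rho_1+\rho_2)<\rho$. The waste is at most $1+\mathbb EB+3\sigma=\beta+O(\sqrt T)$, as required.

The density of $\sigma G_t+1$ is at most $e^{1/\sigma}$ times that of $\sigma G_t$. Also $\int((xe^{-x/2}/\sqrt2)')^2dx=1/4$. Use Lemma 2 when $\alpha\le\sigma$, and the bound $D_\alpha\le1/\sigma$ when $\alpha>\sigma$. For all $\alpha>1$ this gives
$$D_\alpha(\sigma G_t+1\,\|\,\sigma G_t)\le2\alpha/\sigma^2=\alpha\rho_2/T.\tag{4}$$
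Conditioning on $B$ and composing gives $D_\alpha(\tilde P\|Q)\le\alpha\rho_2$. By convexity, $D_\alpha(P\|Q)\le\alpha\rho_2$.

For the other direction, let $Z=1-o(1)$ be the probability that the unconditioned Gaussian is non-negative. Write $Q=Q_1+Q_2$, where $Q_1$ arises from $B\ge1$.

Reveal $x=B-1$ under $Q_1$, and $x=B$ under $\tilde P$. Both values are non-negative, so the Gaussian formula bounds the contribution of $x$ to $I_\alpha$ by $e^{\alpha(\alpha-1)\rho_1}/Z$. Given $x$, the noise before rounding is $x+\sigma G_t+1$ under $Q_1$. Under $\tilde P$, counting the victim as a dummy, it is $x+\sigma G_t+b_t$. These laws either coincide or are covered by (4). Since $P\ge(1-1/k)\tilde P$,
$$I_\alpha(Q_1\|P)\le(1-1/k)^{1-\alpha}e^{\alpha(\alpha-1)(\rho_1+\rho_2)}/Z.$$

Next, $Q_2$ has mass at most $e^{-\rho_1(\beta-1)^2}/Z$, and $Q_2\le Q\le kP$. Using $(\alpha-1)\ln k\le\rho_1(\alpha-1)^2+\ln^2k/(4\rho_1)$, we get
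$$I_\alpha(Q_2\|P)\le k^{\alpha-1}e^{-\rho_1(\beta-1)^2}/Z\le e^{\rho_1(\alpha-1)^2}/(kZ).$$
Combine the two parts by (F2), and use $k^{-1/\alpha}\le\alpha/\ln k$:
$$D_\alpha(Q\|P)\le\alpha(\rho_1+\rho_2)+\frac\alpha{\alpha-1}\Big(o(1)+\frac\alpha{\ln k}\Big).$$
The $o(1)$ depends on neither $\alpha$ nor $T$.

Uniformly for $\alpha\ge1+\xi$, the bound is $\alpha(\rho_1+\rho_2+o(1))$. For smaller $\alpha$, (F1) gives at most $(1+\xi)(\rho_1+\rho_2+o(1))\le\rho$ once $k$ is large. This proves Theorem 2. □

## B PROOFS OF THE LOWER BOUNDS

Fix a pool of $3k$ clients, and rename them by a secret uniformly random permutation before running the allocator. This preserves privacy by (F2) and does not increase the waste. We may therefore assume that the allocator is symmetric under renaming.

### B.1 The Request Distribution

Let $\gamma=(\max\{k,T\}/k^2)^{1/4}$, and assume $\gamma\le1/8$. Draw $\theta_1,\dots,\theta_T$ independently and uniformly from $[\frac12+\gamma,\frac12+2\gamma]$. Given $\theta$, each of $2k$ clients $v$ requests in round $t$ according to an independent bit $b_{v,t}$ of mean $\theta_t$. Put
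$$n_t=|S_t|,\qquad w_t=k-|A_t|,\qquad\bar w=\frac1T\sum_t\mathbb Ew_t.$$
Since $\gamma\ge k^{-1/4}$, Hoeffding's inequality gives $\mathbb E(k-n_t)_+\le ke^{-4\sqrt k}\le1$. Therefore
$$\bar w\le W+1,\qquad\mathbb E(n_t-k)_+\le4\gamma k+1.$$

### B.2 The Cost of a Hard Capacity

**Lemma 3.** *Let the allocator be $(\nu,\rho\nu)$-RDP, let $T\le k$, and let $k$ be sufficiently large. Then $\mathbb E(\Lambda-w_t)_+\le C_1$ for every $t$, where $C_1$ depends only on $\rho$ and $\nu$.*

*Proof.* Fix $t$ and an integer $1\le j\le\lceil\Lambda\rceil$. Add $j$ new clients one at a time. Each requests in round $t$, and in every other round $t'$ it requests independently with probability $\theta_{t'}$. Let $E$ be the event that more than $k-j$ original clients are served in round $t$. Let $p_i$ be its probability after $i$ additions, so that $p_0=\Pr[w_t<j]$.

Suppose all $j$ clients have been added and $E$ occurs. Then some new client is refused. Moreover, round $t$ has more than $k$ requesters, and fewer than $n_t+2j-k$ of them are refused. Here $n_t$ counts only original clients. Given the set of requesters in round $t$, its members are exchangeable. A union bound over the new clients gives
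$$p_j\le j\,\mathbb E(n_t+2j-k)_+/k\le j(4\gamma k+1+2j)/k\le k^{-1/5}$$
for large $k$, since $\gamma=k^{-1/4}$ here.

At each addition, take the new client as the victim. The event $E$ is part of the view. So (F4), averaged over the requests by Jensen's inequality, gives $p_i\le(e^{\rho\nu}p_{i+1})^{1/r}$. With $c=\rho\nu(\nu-1)$ this reads $c-\ln p_i\ge(c-\ln p_{i+1})/r$. Iterating, and using $\ln k=r^\Lambda$,
$$\Pr[w_t<j]\le\exp(c-r^{\Lambda-j}/5).$$
Finally, $\mathbb E(\Lambda-w_t)_+\le\sum_{j=1}^{\lceil\Lambda\rceil}\Pr[w_t<j]\le\sum_{i\ge0}\exp(c-r^{i-1}/5)$. □

### B.3 Proof of Theorem 4

**Lemma 4.** *For every $\zeta\in(0,1)$ there are a bounded Lipschitz function $\varphi$ and a constant $C_2$ such that, for almost every $x\in\mathbb R$,*
$$\varphi'(x)-\varphi(x)^2\ge a-\zeta-x-C_2(-x)_+.$$

*Proof.* On $y>-a$, the function $u=-\mathrm{Ai}'/\mathrm{Ai}$ satisfies $u'-u^2=-y$. Also $u(y)=\sqrt y+O(1/y)$ as $y\to\infty$ [18]. Choose $y_1>0$ with $u(y_1)^2\le y_1+\zeta/2$. Let $\varphi(x)=u(y)$, where $y$ is $x-a+\zeta/2$ clipped to $[-a+\zeta/4,\,y_1]$.

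Without clipping, $\varphi'-\varphi^2=a-\zeta/2-x$. Under upper clipping, $\varphi'-\varphi^2=-u(y_1)^2\ge a-\zeta-x$. Lower clipping occurs only for $x<-\zeta/4$. There $\varphi'-\varphi^2$ is constant, so a large $C_2$ suffices. □

**Setup.** Suppose Theorem 4 fails for some $\eta\in(0,1)$. Then there are counterexamples with $C\to\infty$, and we may assume they all belong to the same case. Along this sequence $k\to\infty$, $T=o(k^2)$ and $\bar w=o(k)$.

If $T$ were bounded along a subsequence, Lemma 3 would give $W\ge\Lambda-C_1-1$, a contradiction. Hence $T\to\infty$. All asymptotics below refer to this sequence.

Put $\sigma^2=aT/(6\rho)$. Then $\gamma\to0$ and $\gamma k/\sigma\to\infty$. Let $w_0=\Lambda$ if $T\le k$, and $w_0=0$ otherwise. In both cases
$$\Lambda-w_0=o(\sigma),\qquad\mathbb E(w_0-w_t)_+\le C_1.$$
Fix $\zeta<\min\{1,2a\eta/3\}$ and define
$$h(w)=\frac1\sigma\varphi\Big(\frac{w-w_0}\sigma\Big),\qquad\nabla h(w)=h(w+1)-h(w),\qquad\Delta=\sum_t\mathbb E\big[\nabla h(w_t)-h(w_t)^2\big].$$
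Uniformly, $h=O(\sigma^{-1})$ and $\nabla h=O(\sigma^{-2})$. Integrating Lemma 4 over intervals of length $1/\sigma$ gives
$$\Delta\ge\frac T{\sigma^2}\Big(a-\zeta-\frac{\bar w-w_0}\sigma-o(1)\Big).\tag{5}$$

We will show that privacy forces
$$\Delta\le2\rho+o(1).\tag{6}$$
Since $2\rho\sigma^2/T=a/3$, inequalities (5) and (6) give $W\ge\Lambda+(2a/3-\zeta-o(1))\sigma$. As $2a\sigma/3=\kappa\sqrt{T/\rho}$, this contradicts the choice of the counterexamples.

For a client $v$, define
$$\chi_{v,t}=\frac{b_{v,t}-\theta_t}{2\theta_t(1-\theta_t)},\qquad u_{v,t}=k-|A_t\setminus\{v\}|=w_t+\mathbb 1[v\in A_t].$$
Note that $|\chi_{v,t}|=1+o(1)$, and that $u_{v,t}$ is determined by the view with victim $v$.

Let $P_v$ be the joint law of $\theta$, all the bits and this view. Let $Q_v$ be the same law when $v$'s requests are withheld from the allocator. The privacy bounds hold for this pair, because they hold for every value of the bits. Under $Q_v$, given $\theta$ and the view, the variables $\chi_{v,t}$ are independent with mean zero. Expectations without a subscript refer to the experiment in which no requests are withheld.

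**Proof of (6) in Case (a).** By (F1), $\mathrm{KL}(P_v\|Q_v)\le\rho$. Put $X_{v,t}=\chi_{v,t}h(u_{v,t})=O(1/\sigma)$. Then $\mathbb E_{Q_v}\prod_t(1+X_{v,t})=1$. The inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F$ gives
$$\rho\ge\sum_t\mathbb E\ln(1+X_{v,t})=\sum_t\mathbb E\big[X_{v,t}-\tfrac12h(w_t)^2\big]+o(1).\tag{7}$$
A served client has $b_{v,t}=1$, so
$$\sum_vX_{v,t}=h(w_t)\sum_v\chi_{v,t}+\frac{k-w_t}{2\theta_t}\nabla h(w_t).\tag{8}$$

Let $m(\theta)=\mathbb E[h(w_t)\mid\theta_t=\theta]$. Differentiating the Bernoulli likelihood shows that the first term of (8) has expectation $\frac12\mathbb Em'(\theta_t)$. Since $\theta_t$ is uniform on an interval of length $\gamma$, this is $O(1/(\sigma\gamma))$.

Divide (8) by $2k$ and sum over $t$. The first term contributes $O(T/(\sigma\gamma k))=o(1)$. The second contributes
$$\tfrac12\sum_t\mathbb E\nabla h(w_t)+O(\gamma+\bar w/k).$$
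Averaging (7) over the $2k$ clients therefore gives $\rho\ge\Delta/2-o(1)$.

**Proof of (6) in Case (b).** Now $T\ln k=o(k)$. Fix a client $v$ and set
$$F=\sum_t\Big[\chi_{v,t}h(u_{v,t})-\frac\nu2h(u_{v,t})^2\Big].$$
Expanding each conditional moment generating function to second order gives $\mathbb E_{Q_v}e^{\nu F}=e^{o(1)}$. By Hölder's inequality,
$$\mathbb Ee^{(\nu-1)F}\le I_\nu(P_v\|Q_v)^{1/\nu}\big(\mathbb E_{Q_v}e^{\nu F}\big)^{(\nu-1)/\nu}\le e^{(\nu-1)\rho+o(1)}.\tag{9}$$

Define $F^\circ$ like $F$, with $w_t+b_{v,t}$ in place of $u_{v,t}$. The two arguments differ only when $v$ requests and is refused. By symmetry, the expected number of such rounds is $\sum_t\mathbb E(n_t-|A_t|)/(2k)=o(T)$. Each changes $F$ by $O(1/T)$, so $\mathbb E|F-F^\circ|=o(1)$.

The rows $b_v=(b_{v,t})_t$ are independent given $\theta$, and $w=(w_t)_t$ has entropy at most $T\ln(k+1)$. By symmetry, the conditional mutual information satisfies
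$$I(b_v;w\mid\theta)\le T\ln(k+1)/(2k)=o(1).$$
Let $P^\circ$ be the law of $(\theta,b_v,w)$ in which $b_v$ is resampled independently of $w$ given $\theta$. By Pinsker's inequality, $P^\circ$ is within total variation $o(1)$ of the true law.

Under $P^\circ$, given $(\theta,w)$, the summands of $F^\circ$ are independent and of size $O(1/\sigma)$. Up to $o(\sigma^{-2})$, the $t$-th summand has mean $\frac12\nabla h(w_t)-\frac\nu2h(w_t)^2$ and variance $h(w_t)^2$. Thus, for fixed $\lambda$ and uniformly in $(\theta,w)$,
$$\ln\mathbb E_{P^\circ}[e^{\lambda F^\circ}\mid\theta,w]=\frac\lambda2\sum_t\big[\nabla h(w_t)-(\nu-\lambda)h(w_t)^2\big]+o(1).$$
Taking $\lambda=\nu-1$ and applying Jensen's inequality gives $\mathbb E_{P^\circ}e^{(\nu-1)F^\circ}\ge e^{(\nu-1)\Delta/2+o(1)}$. Taking $\lambda=2(\nu-1)$ shows that $e^{(\nu-1)F^\circ}$ has bounded second moment under $P^\circ$.

For a constant $K$, the function $x\mapsto\min(K,e^{(\nu-1)x})$ is bounded and Lipschitz. Hence
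$$\mathbb Ee^{(\nu-1)F}\ge\mathbb E_{P^\circ}\min\big(K,e^{(\nu-1)F^\circ}\big)-o(1)\ge e^{(\nu-1)\Delta/2+o(1)}-O(1/K)-o(1).$$
Compare this with (9), take the limit along the sequence, and then let $K\to\infty$. This proves (6), and with it Theorem 4. □

### B.4 Proof of Theorem 5

Given a request set $S$, run the allocator on $(S,\dots,S)$ and output the allocation of a uniformly random round. This is a symmetric one-round $\rho$-zCDP allocator with waste at most $W$. For $n\ge k$ requests, let $F_n(j)=\Pr[k-|A|\le j]$, with $F_n(-1)=0$.

Let $E$ be the event that an attacker with $n$ requests receives at least $k-j$ resources. Then $Q(E)=F_n(j)$. When the victim is present, $E$ requires either $|A|>k-j$, or $|A|=k-j$ with the victim refused. By symmetry,
$$P(E)\le F_{n+1}(j-1)+\frac{n+1-k+j}{n+1}F_{n+1}(j).\tag{10}$$
For $g>0$, (F4) with $\alpha=1+g/\sqrt\rho$ gives
$$P(E)\le e^{-(g+\sqrt\rho)^2}\ \Longrightarrow\ Q(E)\le e^{-g^2}.\tag{11}$$

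Fix $c>0$, and put $\ell=\sqrt\rho+2c$ and $H=\ln k/(2\ell)$. Define $g(n,j)=H-\ell j-c(n-k)$. We claim that, for large $k$,
$$F_n(j)\le\exp\big(-g(n,j)_+^2\big)\qquad\text{for }j\ge0\text{ and }k\le n\le k+\lceil H/c\rceil.$$

We use downward induction on $n$. The claim is trivial when $g(n,j)\le0$, which includes the largest $n$. Suppose $g=g(n,j)>0$. Then $g\le H$, and the fraction in (10) is $O(\ln k/k)$. The induction hypothesis gives
$$F_{n+1}(j-1)\le e^{-(g+\sqrt\rho+c)^2}\le e^{-c^2}e^{-(g+\sqrt\rho)^2}$$
and
$$F_{n+1}(j)\le e^{-(g-c)_+^2}\le e^{2(\sqrt\rho+c)(H+\sqrt\rho)}e^{-(g+\sqrt\rho)^2}=O(k^{1-c/\ell})\,e^{-(g+\sqrt\rho)^2}.$$
For large $k$, (10) now gives $P(E)\le e^{-(g+\sqrt\rho)^2}$, and (11) completes the induction.

Taking $n=k$,
$$W\ge\sum_{j\ge0}\big(1-F_k(j)\big)\ge\frac H\ell-O(1)=\frac{\ln k}{2(\sqrt\rho+2c)^2}-O(1).$$
Choosing $c$ small in terms of $\eta$ and $\rho$ proves the theorem. □
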